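\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\nend}{n_{\mathrm{end}}}

\begin{document}

\title{Polynomial-Time Policy Gradient for the Gittins Index\\ via Random Subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gittins index policy is optimal for discounted Markovian bandits, and when the arms are unknown the index is usually learned through value functions. Dhankhar, Mishra and Bodas asked whether it can be learned by policy gradient. We show that it can, for arms with rewards in $[0,1]$ that can be restarted from their initial distribution. Our tabular algorithm (PGI) is projected REINFORCE on softmax index policies, with a random warm-up and a random subsidy for each arm in each episode. At low temperature, every stationary point of its objective is close to the Gittins index, up to an additive constant and in an occupancy-weighted norm. PGI therefore finds a policy that is $\epsilon$-optimal in expectation, in expected time polynomial in the numbers of arms and arm states, the effective horizon and $1/\epsilon$. No coverage, mixing or gap assumption is needed. Without subsidies, ordinary softmax policy gradient can need exponentially many steps, even with two arms and exact gradients. For general state spaces we give a boosting variant (BGI) that requires only a function class which approximates the index uniformly, together with an optimization oracle. Its sample complexity depends on the metric entropy of the class and not on the number of states. As an application, PGI learns in polynomial time to nearly minimize the mean flowtime of a batch of jobs with unknown, bounded, discrete service times.
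\end{abstract}

\begin{IEEEkeywords}
Multi-armed Bandits, Gittins Index, Policy Gradient, Job scheduling
\end{IEEEkeywords}

\section{Introduction}
A Markovian multi-armed bandit is a Markov decision process (MDP) made of $K$ independent Markov chains, called arms. At each step one arm is pulled, pays a reward and moves, while the others stay where they are. The joint state space is exponential in $K$. Gittins and Jones showed that an optimal policy nevertheless needs only one number for each state of each arm: it suffices to pull an arm whose current state has the largest index \cite{Gittins74}. The same principle gives optimal rules for scheduling jobs with random service times \cite{Gittins11}.

When the transition probabilities are unknown, the index has to be learned. Duff gave a Q-learning algorithm for this purpose \cite{Duff95}, and two-timescale methods were later developed for the more general Whittle index \cite{Avrachenkov22,Robledo22}. Dhankhar, Mishra and Bodas used Whittle's retirement formulation \cite{Whittle80} to obtain the lighter algorithms QGI and DGN, with an asymptotic convergence result for the former \cite{Dhankhar24}. These methods learn a value function for every reference state, so their tables are quadratic in the number of states of an arm. Model-based algorithms with regret guarantees were given in \cite{Gast21}. In their conclusion, Dhankhar et al.\ ask whether the index can instead be learned by policy gradient, which would optimize the index directly.

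The general theory of policy gradient does not settle this. The tabular guarantees of \cite{Agarwal21,Mei20} need a parameter for every joint state and action, and a start distribution that covers the relevant joint states. Bhandari and Russo treat structured classes that are closed under policy improvement, including threshold rules for an optimal stopping problem \cite{Bhandari24}. There is no reason for index policies to have this property, since the advantage of pulling one arm depends on the states of all the others. Closest to our work are NeurWIN \cite{Nakhleh21} and DeepTOP \cite{Nakhleh22}, which train an index by policy gradient on a single-arm simulator with an activation charge. They identify the index as a global maximizer of their objectives, but do not prove that gradient ascent finds it. We are not aware of an earlier polynomial-time guarantee for policy gradient over index policies in Markovian bandits.

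In this work, we obtain such a guarantee by letting the learner add a random subsidy to the rewards of each arm, fixed for the duration of an episode. A subsidy shifts all indices of an arm equally, so one index vector is optimal for all subsidies at once. Averaging over the subsidies gives the gradient a form from which the distance to the Gittins index can be bounded. Throughout, rewards lie in $[0,1]$, the bandit can be restarted from its initial distribution, and $H=1/(1-\gamma)$ for the discount factor $\gamma$. Our contributions are the following.
\begin{itemize}
\item For finite arms, we bound the index error by $O(H^2)$ times the norm of the projected gradient, plus a term proportional to the softmax temperature (Theorem~\ref{thm:land}). The error is an occupancy-weighted $L^1$ distance, taken up to an additive constant.
\item We deduce that PGI, a REINFORCE algorithm with one parameter per arm state and no critic, learns a near-optimal policy in polynomial expected time (Theorem~\ref{thm:pgi}). Ordinary softmax policy gradient with bounded steps can take exponential time on the same problem (Proposition~\ref{prop:plain}).
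\item For a single-arm objective on a general state space, we show that at low temperature all stationary points are near the index, over any convex class that contains the index and is closed under minima and truncated upward shifts (Theorem~\ref{thm:fa}). Nothing is assumed about value functions or dynamics. Given an optimization oracle, boosting removes the closure requirement (Theorem~\ref{thm:bgi}).
\item We obtain a polynomial-time guarantee for the undiscounted mean flowtime of a batch of jobs with bounded integer service times (Corollary~\ref{cor:flow}).
\end{itemize}
The exponents in our bounds are large, and we do not claim to match the sample efficiency of model-based methods.

Section~\ref{sec:prelims} sets up the model. Sections~\ref{sec:PGI} and~\ref{sec:BGI} present PGI and BGI, and Section~\ref{sec:scheduling} treats scheduling. The main proofs are in the appendix.

\section{Preliminaries on the Gittins index}
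\label{sec:prelims}
There are $K\ge2$ independent arms. Arm $i$ has state space $\cS^i$ and initial distribution $\mu^i$. Any two arms either have disjoint state spaces or are identical in law, which covers both the heterogeneous and the homogeneous case. We write $\cS=\bigcup_i\cS^i$. Except in Section~\ref{sec:BGI}, $N=|\cS|$ is finite.

Pulling an arm in state $x$ produces a next state and a reward in $[0,1]$, whose joint law depends only on $x$. The next state has law $P(x,\cdot)$ and the reward has mean $r(x)$. The learner observes states and rewards and may restart the arms from $(\mu^i)$, but cannot place an arm in a chosen state. If $s_t(i)$ is the state of arm $i$ and $a_t$ is the arm pulled at time $t$, the normalized value of a policy is
\[
V^\pi=(1-\gamma)\,\E\sum_{t\ge0}\gamma^t r(s_t(a_t)),\qquad s_0(i)\sim\mu^i ,
\]
where $0<\gamma<1$. We set $V^*=\max_\pi V^\pi$, $H=1/(1-\gamma)$ and $\ell=\log(5KH)>2.3$. We write $z^\pm=\max(\pm z,0)$, and $\wedge$ denotes the minimum.

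Let $(X_t)$ be the path of one arm when it is pulled repeatedly. The Gittins index, and the value of playing the arm against a charge $\lambda$ per pull, are
\[
G(x)=\sup_{\sigma\ge1}\frac{\E_x\sum_{t<\sigma}\gamma^t r(X_t)}{\E_x\sum_{t<\sigma}\gamma^t},
\qquad
Q_\lambda(x)=\sup_{\sigma\ge1}\E_x\sum_{t<\sigma}\gamma^t\,(r(X_t)-\lambda).
\]
The suprema are over stopping times and do not change if randomization is allowed. The Gittins theorem states that, for bounded rewards, it is always optimal to pull an arm whose current index is largest. In the notation of \cite{Dhankhar24}, $Q_\lambda(x)=Q_M(x,1)-M$ for the retirement reward $M=H\lambda$. We use the standard facts \cite{Whittle80,Gittins11}
\begin{gather}
Q_\lambda(x)=r(x)-\lambda+\gamma\,\E_x\,Q_\lambda^+(X_1),\label{eq:bell}\\
Q_{G(x)}(x)=0,\qquad
\lambda'-\lambda\le Q_\lambda(x)-Q_{\lambda'}(x)\le H(\lambda'-\lambda)\quad\text{for }\lambda\le\lambda'.\label{eq:slope}
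\end{gather}

\textbf{Warm-up}: Following the idea of a restart distribution \cite{Kakade02}, we begin each training episode by pulling each arm an independent random number of times. This number equals $k\ge0$ with probability $(1-\beta)\beta^k$, where $\beta=(1+\gamma)/2$. The state of arm $i$ then has law $\nu^i=(1-\beta)\sum_k\beta^k\mu^iP^k$. Since $\nu^iP\le\nu^i/\beta$ and $1-\beta=\beta-\gamma=1/(2H)$, we have
\begin{equation}
\sum_{t\ge0}\gamma^t\mu^iP^t\le2H\nu^i,\qquad \sum_{t\ge0}\gamma^t\nu^iP^t\le2H\nu^i .\label{eq:warm}
\end{equation}

\textbf{Index error}: The index of a state that is almost never reached cannot be learned, so we weight errors by occupancy. Write $\nu(f)=\int f\,d\nu$ and $\|f\|_\nu=\nu(|f|)$. For an estimate $\theta:\cS\to\mathbb R$, define
\[
\Err(\theta)=\min_{c\in\mathbb R}\ \frac1K\sum_{i=1}^K\|\theta+c-G\|_{\nu^i}.
\]
This function is convex, and it is $1$-Lipschitz in the supremum norm. Let $V^\theta$ be the value of the policy that pulls an arm maximizing $\theta(s_t(i))$, with ties broken by arm number. The next lemma is an averaged form of the suboptimality bounds of Glazebrook \cite{Glazebrook82}.

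\begin{lemma}\label{lem:policy}
For every bounded $\theta$, $\ V^*-V^\theta\le2KH^2\Err(\theta)$.
\end{lemma}

\section{PGI: Policy gradient for Gittins index}
\label{sec:PGI}
\textbf{The random subsidy formulation}: Suppose that every pull of arm $i$ earns an extra amount $\xi_i$. The indices of that arm become $G+\xi_i$, so maximizing $G(s_t(i))+\xi_i$ is optimal whatever $\xi$ is. We draw $\xi_1,\dots,\xi_K$ independently from the standard Gumbel distribution, shifted to have mean zero. For $\theta\in[0,1]^{\cS}$ and a temperature $\tau>0$, we use the policy
\begin{equation}
\pi_\theta(i\mid s,\xi)=\frac{\exp\big((\theta(s(i))+\xi_i)/\tau\big)}{\sum_j\exp\big((\theta(s(j))+\xi_j)/\tau\big)}\label{eq:policy}
\end{equation}
and the objective
\[
J(\theta)=(1-\gamma)\,\E\sum_{t\ge0}\gamma^t\big(r(s_t(a_t))+\xi_{a_t}\big),\qquad s_0(i)\sim\nu^i .
\]
The learner generates the subsidies and adds them to the observed rewards, so the environment is unchanged.

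\textbf{The tabular PGI algorithm}: An episode has an independent length $T$ with $\Pr(T>t)=\gamma^t$. If $R_t$ are the observed rewards, the REINFORCE estimator \cite{Williams92}
\begin{equation}
\hat g=(1-\gamma)\sum_{t<T}(R_t+\xi_{a_t})\ \sum_{t<T}\nabla_\theta\log\pi_\theta(a_t\mid s_t,\xi)\label{eq:reinforce}
\end{equation}
has mean $\nabla J(\theta)$. Algorithm~\ref{alg:pgi} follows this estimate.

\begin{algorithm}[H]
\caption{PGI for $K$ arms and $N$ states in total}
\label{alg:pgi}
\begin{algorithmic}[1]
\REQUIRE Discount factor $\gamma$, temperature $\tau$, step size $\alpha$, number of episodes $\nend$
\STATE Set $\theta_1=0$
\FOR{$n=1$ \TO $\nend$}
\STATE Restart and warm up the arms, and draw $\xi$ and $T$
\STATE Play \eqref{eq:policy} with $\theta=\theta_n$ for $T$ steps and compute $\hat g$ by \eqref{eq:reinforce}
\STATE Let $\theta_{n+1}$ be $\theta_n+\alpha\hat g$ with every coordinate clipped to $[0,1]$
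\ENDFOR
\RETURN the average $\bar\theta$ of $\theta_1,\dots,\theta_{\nend}$
\end{algorithmic}
\end{algorithm}

We briefly explain why this works. Under \eqref{eq:policy} the arms behave like independent runners in a continuous-time race. Run arm $i$ alone for a geometric number of steps. Let $Z_i$ be the mean reward of its last state and let $Y_i$ be, roughly, the state on its path where $\theta$ is smallest. Put $\rho(y)=\E[Z_i\mid Y_i=y]-\theta(y)$. After averaging over the subsidies,
\begin{equation}
\langle\nabla J(\theta),v\rangle\approx\mathcal E(v):=\sum_{i<j}\E\Big[p_ip_j\big(v(Y_i)-v(Y_j)\big)\big(\rho(Y_i)-\rho(Y_j)\big)\Big],
\qquad p_i=\frac{e^{\theta(Y_i)}}{\sum_je^{\theta(Y_j)}}.\label{eq:dir}
\end{equation}
This is the bilinear form of a graph Laplacian, and $p_i\ge1/(eK)$ at every temperature. A small gradient therefore forces $\rho$ to be nearly constant. A constant $\rho$ means that the running minimum of $\theta$, suitably shifted, is a fair charge for the arm. This property is known to characterize the Gittins index \cite{Weber92,Bank04}. The appendix proves a quantitative version that tolerates ties and random actions.

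To measure stationarity in the box $[0,1]^{\cS}$, call a direction $v$ \emph{feasible} at $\theta$ if $v(x)\le0$ where $\theta(x)=1$ and $v(x)\ge0$ where $\theta(x)=0$. Let
\[
\Gamma(\theta)=\max\{\langle\nabla J(\theta),v\rangle:\ v\text{ feasible},\ \|v\|_\infty\le1\}.
\]
In the interior of the box, $\Gamma(\theta)=\|\nabla J(\theta)\|_1$.

\begin{theorem}\label{thm:land}
For every finite bandit as in Section~\ref{sec:prelims}, every $0<\tau\le1/(4\ell)$ and every $\theta\in[0,1]^{\cS}$,
\[
\Err(\theta)\le720H^2\big(\Gamma(\theta)+8\tau\ell\big).
\]
In particular, every stationary point of $J$ in the box has index error $O(H^2\tau\ell)$.
\end{theorem}

\begin{theorem}\label{thm:pgi}
There is an absolute constant $C$ with the following property. For a finite bandit as in Section~\ref{sec:prelims} and $\epsilon\in(0,1]$, run PGI with
\[
\tau=\frac{\epsilon}{12000H^2\ell},\qquad \nend\ge\frac{CN^2H^{15}\ell^6}{\epsilon^7},\qquad \alpha=\sqrt{\frac{\tau^3}{216H\ell\,\nend}}.
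\]
Then $\E\Err(\bar\theta)\le\epsilon$ and $V^*-\E V^{\bar\theta}\le2KH^2\epsilon$.
\end{theorem}

An episode takes at most $3KH$ pulls on average, including the warm-up. The expected running time is therefore polynomial in $N$, $K$, $H$ and $1/\epsilon$. PGI has a single step size and stores $O(N+K)$ numbers. By comparison, QGI has two timescales and a table that is quadratic in the number of states of each arm.

The additive constant in $\Err$ is present because \eqref{eq:policy} is invariant under a common shift of $\theta$. If the constant is wanted, one can add a fictitious one-state arm of reward zero, whose index is known.

\subsection{Elementary example}
Let arm 1 start uniformly in one of $2d$ absorbing states, of which $d$ pay $1$ and $d$ pay $0$. Let arm 2 always pay $2/3$. Here $V^*=5/6$, every state is well covered, and the warm-up has no effect. Consider ordinary softmax policy gradient, that is, \eqref{eq:policy} with $\xi=0$, $\tau=1$ and no clipping.

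\begin{proposition}\label{prop:plain}
Let $d\ge4$. In this example, ordinary softmax policy gradient, started at $\theta=0$ with exact gradients and step sizes in $(0,1]$, has value at most $V^*-1/12$ after $k$ steps for every $k\le e^{d/48}-1$.
\end{proposition}

The parameter of arm 2 rises much faster than the parameters of arm 1 can separate, and the policy saturates. Exponential slowdowns are known for general MDPs from more elaborate constructions \cite{Li23}. On the same instance, with $\gamma$ fixed, PGI reaches any fixed accuracy in $O(d^2)$ episodes.

\section{BGI: Boosting for Gittins index}
\label{sec:BGI}
We now let an arm have any standard Borel state space and represent its index by a function approximator. All functions are assumed measurable. Each arm is trained separately against retirement, so we drop the superscript $i$. Lemma~\ref{lem:policy} remains valid and converts the resulting index errors into a guarantee for the bandit.

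\textbf{The retirement objective}: After the warm-up, draw a charge $\lambda$ uniformly from $[-1,2]$. In state $x$, pull the arm with probability $\phi((\theta(x)-\lambda)/\tau)$, where $\phi(z)=1/(1+e^{-z})$, and otherwise retire for good. With $\sigma$ the retirement time, let
\[
F(\theta)=3(1-\gamma)\,\E\sum_{t<\sigma}\gamma^t(r(X_t)-\lambda),\qquad X_0\sim\nu .
\]
This combines the logistic rule of NeurWIN \cite{Nakhleh21} with the integral over charges of DeepTOP \cite{Nakhleh22}. We write $F'(\theta;v)$ for the derivative of $F$ in a bounded direction $v$.

Fix a class $\cF$ of functions from $\cS$ to $[0,1]$. We consider two kinds of moves: capping $\theta$ by a shifted member of $\cF$, and raising it uniformly. Define
\begin{gather*}
\cN(\theta)=\{\theta\wedge(f+a):f\in\cF,\ a\in[0,1]\}\ \cup\ \{(\theta+a)\wedge1:a\in[0,1]\},\\
g(\theta)=\sup_{\theta'\in\cN(\theta)}F'(\theta;\theta'-\theta)\ \ge0 .
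\end{gather*}
The next theorem says that one of these moves improves $F$ unless $\theta$ is already close to the index.

\begin{theorem}\label{thm:fa}
Suppose that some $f^*\in\cF$ satisfies $\|f^*-G\|_\infty\le\eta\le1$. Then for every $\tau>0$ and every $\theta:\cS\to[0,1]$,
\[
\|\theta-G\|_\nu\le5H^2\sqrt{g(\theta)+3\tau\ell}+6H^2(\eta+\tau\ell).
\]
If moreover $\cF$ is convex and closed under pointwise minima and under $f\mapsto(f+a)\wedge1$ for $a\in[0,1]$, then the bound holds with $g(\theta)=0$ at every stationary point of $F$ over $\cF$.
\end{theorem}

Here $\theta\in\cF$ is stationary if $F'(\theta;f-\theta)\le0$ for all $f\in\cF$. The closure conditions hold for the $[0,1]$-valued functions that have a given Lipschitz constant, that are monotone in a given partial order, or that are concave in given features. They do not involve the unknown arm, and $\cF$ need not represent any value function.

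\textbf{The BGI algorithm}: For an arbitrary class, such as a class of neural networks, we take small steps towards $\cN(\theta)$, in the manner of conservative policy iteration \cite{Kakade02}. An episode ends at retirement or after $T$ pulls, whichever comes first. Let $b_t$ be $1$ if decision $t$ is a pull and $0$ if it is retirement. Summing over the decisions of the episode,
\begin{equation}
\hat F'(v)=3(1-\gamma)\sum_t b_t(R_t-\lambda)\ \sum_t\frac{b_t-\phi((\theta(X_t)-\lambda)/\tau)}{\tau}\,v(X_t)\label{eq:fhat}
\end{equation}
is the REINFORCE estimator of $F'(\theta;v)$.

\begin{algorithm}[H]
\caption{BGI for one arm}
\label{alg:bgi}
\begin{algorithmic}[1]
\REQUIRE Class $\cF$, discount factor $\gamma$, temperature $\tau$, batch size $B$
\STATE Set $\theta_1=0$, $\alpha=\tau^2$ and $\nend=\lceil\tau^{-3}\rceil$
\FOR{$n=1$ \TO $\nend$}
\STATE Run $B$ fresh episodes with $\theta_n$, and let $\hat F_n'$ be the average of \eqref{eq:fhat}
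\STATE Find $\theta_n'\in\cN(\theta_n)$ that maximizes $\hat F_n'(\theta_n'-\theta_n)$ to within $\tau$
\STATE Set $\theta_{n+1}=(1-\alpha)\theta_n+\alpha\theta_n'$
\ENDFOR
\RETURN the average $\bar\theta$ of $\theta_1,\dots,\theta_{\nend}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bgi}
Let $0<\tau\le1/(4\ell)$ and $\delta=\tau^2/H$. Suppose that $\cF$ can be covered by $\mathcal C$ balls of radius $\delta$ in the supremum norm, and that some $f^*\in\cF$ satisfies $\|f^*-G\|_\infty\le\eta\le1$. If $B\ge H^2\tau^{-4}\log(4\mathcal C/\delta)$, then the output of BGI satisfies
\[
\E\|\bar\theta-G\|_\nu\le80H^2\sqrt{\tau\ell}+6H^2\eta .
\]
\end{theorem}

Error $\epsilon+6H^2\eta$ thus requires $\operatorname{poly}(H,\ell,1/\epsilon)(1+\log\mathcal C)$ episodes. Line 4 is treated as an oracle, and we make no claim about its cost for general $\cF$. For the Lipschitz and monotone classes one may instead maximize over all of $\cF$, with the same proof. That maximization is a linear program in the values at the sampled states.

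\subsection{Elementary example}
Convexity and $G\in\cF$ alone do not rule out bad stationary points. Let the states of the arm be independent, equal to $1$ with probability $1/4$ and to $0$ otherwise. Let $r(x)=x$ and $\gamma=0.99$, so that $G(1)=1$ and $G(0)=\gamma/4$. The estimate $\theta(1)=1/2$, $\theta(0)=1$ ranks the two states wrongly.

A path of geometric length avoids state $1$ with probability $p_0\le3(1-\gamma)$. By \eqref{eq:Fgrad} in the appendix,
\[
\lim_{\tau\to0}F'(\theta;G-\theta)=\frac12\Big(\frac14-\frac{1-p_0}2\Big)+p_0\Big(1-\frac\gamma4\Big)<0 .
\]
For small $\tau$, the point $\theta$ is therefore a strict local maximum on the segment joining it to $G$. In the direction $\theta\wedge G-\theta$, which Theorem~\ref{thm:fa} uses, the limiting derivative is $p_0(1-\gamma/4)>0$.

\section{Application in Scheduling}
\label{sec:scheduling}
We take up the scheduling problem studied experimentally in \cite{Duff95,Dhankhar24}. In each episode a single server receives $K$ jobs at time zero and may preempt them at integer times. The service times are independent, with unknown distributions on $\{1,\dots,A\}$. If $C_i$ is the completion time of job $i$, the mean flowtime of a policy is $L^\pi=\E\sum_iC_i$. Let $L^*$ be its minimum over policies that do not see the service times in advance. For a model-based approach to the related $M/G/1$ problem, see \cite{Gast26}.

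Each job is an arm whose state is its age, with one further absorbing state for a finished job, so $N\le K(A+1)$. The pull that completes a job pays $1$ and all other pulls pay $0$. During training PGI may pull a finished job, which needs no service. The learned schedule $\tilde\pi$ serves the unfinished job with the largest value of $\bar\theta$, with ties broken by job number.

\begin{corollary}\label{cor:flow}
Let $\epsilon\in(0,1]$. Run PGI with $H=K^3A^2/\epsilon$ and with accuracy $\epsilon/(4KH^4)$ in Theorem~\ref{thm:pgi}. Then $\E L^{\tilde\pi}\le L^*+\epsilon$, and the expected running time is polynomial in $K$, $A$ and $1/\epsilon$.
\end{corollary}

\begin{proof}
A policy that never idles has $C_i\le KA$ and $HV^\pi=\E\sum_i\gamma^{C_i-1}$. Since $1-k/H\le\gamma^k\le1-k/H+k^2/(2H^2)$ for integers $k\ge0$, such a policy satisfies
\[
0\le HV^\pi-K+\frac{L^\pi-K}{H}\le\frac{K^3A^2}{2H^2}.
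\]
The index policy of $\bar\theta$ agrees with $\tilde\pi$ until it selects a finished job, which it then selects forever. Hence $V^{\tilde\pi}\ge V^{\bar\theta}$. Apply the display to $\tilde\pi$ and to a flowtime-optimal policy, which never idles. Lemma~\ref{lem:policy} gives
\[
L^{\tilde\pi}-L^*\le\frac{K^3A^2}{2H}+2KH^4\Err(\bar\theta).
\]
Each term on the right has mean at most $\epsilon/2$.
\end{proof}

\section{Conclusion}
We have shown that policy gradient with random subsidies learns the Gittins index of finite, restartable arms in polynomial time, without learning any value function. With function approximation and an optimization oracle, it suffices to approximate the index itself. Several questions remain. Our exponents can very likely be reduced, for example by variance reduction or a decreasing temperature. We do not know whether an index that is linear in known features can be learned in time polynomial in the dimension, without an oracle. Our proofs also use the fact that passive arms are frozen and that no new arms arrive, so restless bandits and the $M/G/1$ queue need further ideas.

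\appendix

\subsection{Proof of Lemma~\ref{lem:policy}}
Let $W(s)$ and $W(s,i)$ be the optimal value and action value of the bandit, without normalization. We claim that
\[
W(s)-W(s,i)\le b:=H\big(\max_jG(s(j))-G(s(i))\big).
\]
Replace the current state of arm $i$ by a transient copy that pays an extra $b$. The denominator in the definition of $G$ is at most $H$, so the copy has index at least $G(s(i))+b/H$. By the Gittins theorem it is optimal to pull arm $i$ in the modified bandit, whose optimal value is therefore $W(s,i)+b$. This is at least $W(s)$, because no reward has decreased. The claim follows.

Let $\Delta=|\theta+c-G|$. If $a$ maximizes $\theta(s(\cdot))$ and $j\ne a$, then $G(s(j))-G(s(a))\le\Delta(s(j))+\Delta(s(a))$. Telescoping along the index policy of $\theta$ gives
\[
V^*-V^\theta=(1-\gamma)\,\E\sum_t\gamma^t\big(W(s_t)-W(s_t,a_t)\big)\le\sum_j\E\sum_t\gamma^t\Delta(s_t(j)).
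\]
Arm $j$ can be at position $k$ of its own path $(X^j_k)$ only at times $t\ge k$. The $j$th term is thus at most $H\,\E\sum_k\gamma^k\Delta(X^j_k)$, which is at most $2H^2\|\Delta\|_{\nu^j}$ by \eqref{eq:warm}. Now minimize over $c$. \qed

\subsection{The marked state of an arm}
This subsection applies to general state spaces. Fix $\theta:\cS\to[0,1]$ and one arm with $X_0\sim\nu$. As in \cite{Sonin08}, we view discounting as termination at a geometric time. Take $D$ with $\Pr(D=t)=(1-\gamma)\gamma^t$ for $t\ge0$, and unit exponential variables $U_0,U_1,\dots$, all independent of each other and of the path. Set
\[
h_t=U_te^{-\theta(X_t)/\tau},\qquad S_t=h_0+\dots+h_t .
\]

We maintain a mark by weighted reservoir sampling \cite{Chao82}. Put $\kappa_0=0$. At time $t\ge1$, using a fresh coin, put $\kappa_t=t$ with probability $h_t/S_t$ and $\kappa_t=\kappa_{t-1}$ otherwise. By induction, $\Pr(\kappa_t=k\mid X,U)=h_k/S_t$ for $k\le t$. Define
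\[
m=-\tau\log S_D,\qquad Y=X_{\kappa_D},\qquad Z=r(X_D).
\]
Differentiating $m$ with respect to $\theta$ in a direction $v$ gives
\begin{equation}
\partial_vm=\E[v(Y)\mid X,U,D],\qquad \partial_v^2m=-\tau^{-1}\operatorname{Var}(v(Y)\mid X,U,D).\label{eq:dm}
\end{equation}
For the bandit we carry out this construction independently for each arm, obtaining $(m_i,Y_i,Z_i)$.

\begin{lemma}\label{lem:soft}
The variable $\Lambda=\max_i|m_i-\theta(Y_i)|/\tau$ satisfies $\E\Lambda^2\le4\ell^2$. For each arm,
\[
\E\big[\theta(Y)-\min_{t\le D}\theta(X_t)\big]\le3\tau\ell .
\]
\end{lemma}

\begin{proof}
Let $\omega_k=h_k/S_D\le1$. On $\{\kappa_D=k\}$ we have $m-\theta(Y)=\tau\log(\omega_k/U_k)$. Since $\E[D+1]=H$,
\[
\E\,e^{|m-\theta(Y)|/(2\tau)}\le\E\sum_{k\le D}\omega_k^{1/2}\big(U_k^{1/2}+U_k^{-1/2}\big)\le\tfrac32\sqrt\pi\,H\le3H .
\]
Hence $\E e^{\Lambda/2}\le3KH$. The function $\log^2$ is concave on $[e,\infty)$, so
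\[
\E\Lambda^2\le4\,\E\log^2(e+e^{\Lambda/2})\le4\log^2(e+3KH)\le4\ell^2 .
\]
Next, let $k_0$ be the first time at which the minimum is attained. Then $m\le\theta(X_{k_0})-\tau\log U_{k_0}$. As $k_0$ is independent of $(U_t)$, we have $\E[-\log U_{k_0}]<1$. The second quantity is therefore at most $\tau\E\Lambda+\tau\le3\tau\ell$.
\end{proof}

The times at which the mark moves are stopping times. This connects the mark with the retirement problem.

\begin{lemma}\label{lem:key}
Let $c\in\mathbb R$, $u=\theta+c$ and $q(x)=Q_{u(x)}(x)$.
\begin{itemize}
\item[(a)] If $\psi\ge0$ is bounded and vanishes outside $\{u>G\}$, then $\nu(\psi q^-)\le H\,\E[\psi(Y)(u(Y)-Z)]$.
\item[(b)] $\|u-G\|_\nu\le H\,\E[Z-u(Y)]+3H\nu(q^-)+6H^2\tau\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal H_t$ be generated by $(X_s,U_s,\kappa_s)_{s\le t}$. The path is Markov with respect to this filtration. By \eqref{eq:slope}, $q$ has the sign of $G-u$ and $|u-G|\le|q|$.

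(a) Let $\sigma_k$ be the first time after $k$ at which the mark moves, possibly infinite. Average over $D$ and split time at the moves of the mark:
\[
H\,\E[\psi(Y)(Z-u(Y))]=\sum_{k\ge0}\gamma^k\,\E\Big[\mathbf 1_{\{\kappa_k=k\}}\,\psi(X_k)\sum_{k\le t<\sigma_k}\gamma^{t-k}\big(r(X_t)-u(X_k)\big)\Big].
\]
Since $\sigma_k>k$ is a stopping time, the inner sum has conditional mean at most $q(X_k)$ given $\mathcal H_k$. We have $\psi q=-\psi q^-\le0$, so after this bound we may discard all terms with $k\ge1$. The remaining term is $-\nu(\psi q^-)$.

(b) Put $\lambda_t=u(X_{\kappa_t})$ and $A_t=Q_{\lambda_t}(X_t)$, so that $A_0=q(X_0)$. By \eqref{eq:slope},
\[
Q_{\lambda_t}^+(X_{t+1})\le A_{t+1}^++H(\lambda_{t+1}-\lambda_t)^+,\qquad A_t^-\le q^-(X_t)+H(\lambda_t-u(X_t))^+ .
\]
Write $A_t^+=A_t+A_t^-$ and apply \eqref{eq:bell} to $A_t$. This gives
\[
\E A_t^+-\gamma\,\E A_{t+1}^+\le\E\Big[r(X_t)-\lambda_t+q^-(X_t)+H(\lambda_t-u(X_t))^++\gamma H(\lambda_{t+1}-\lambda_t)^+\Big].
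\]
Multiply by $\gamma^t$ and sum over $t\ge0$. The left side telescopes to $\nu(q^+)$. The terms $r(X_t)-\lambda_t$ contribute $H\,\E[Z-u(Y)]$. By \eqref{eq:warm}, the terms $q^-(X_t)$ contribute at most $2H\nu(q^-)$.

Both $(\lambda_t-u(X_t))^+$ and $(\lambda_t-\lambda_{t-1})^+$ are at most $\theta(X_{\kappa_t})-\min_{s\le t}\theta(X_s)$. By Lemma~\ref{lem:soft}, this quantity has expected discounted sum at most $3H\tau\ell$. Hence
\[
\nu(q^+)\le H\,\E[Z-u(Y)]+2H\nu(q^-)+6H^2\tau\ell .
\]
Adding $\nu(q^-)$ to both sides proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:land}}
For $y\in\cS^i$, let $\rho(y)=\E[Z_i\mid Y_i=y]-\theta(y)$, with $\rho(y)=0$ if $\Pr(Y_i=y)=0$. This is well defined because arms that share states are identical in law. Define $\mathcal E$ as in \eqref{eq:dir}.

\begin{lemma}\label{lem:grad}
Let $\tau\le1/(4\ell)$ and $\theta\in[0,1]^{\cS}$. Then $0\le J(\theta)\le\ell$, and for every $v$,
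\[
|\langle\nabla J(\theta),v\rangle-\mathcal E(v)|\le8\tau\ell\,\|v\|_\infty,\qquad|\partial_v^2J(\theta)|\le\frac2\tau\|v\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Given $\xi$, run all arms in parallel in continuous time, and let pull number $k\ge0$ of arm $i$ last $e^{-\xi_i/\tau}h^i_k$. This duration is exponential with rate $\exp((\theta(X^i_k)+\xi_i)/\tau)$. By memorylessness, the pulls, listed in order of completion, follow the policy \eqref{eq:policy}.

End the episode as soon as some arm $i$ completes its pull number $D_i$. Then each pull is the last with probability $1-\gamma$, independently, so $J$ is the mean subsidized reward of the last pull. That pull belongs to the arm $I$ minimizing $e^{-\xi_i/\tau}S^i_{D_i}$, which is the arm maximizing $m_i+\xi_i$. Thus $J=\E[Z_I+\xi_I]$.

Now write $m$, $Y$, $Z$ for the vectors over the arms, and let $p_i(m)=e^{m_i}/\sum_je^{m_j}$. For independent mean-zero Gumbel variables, the maximum of $m_i+\xi_i$ is attained at $i$ with probability $p_i(m)$ \cite{McFadden74}. The maximum is itself Gumbel, with mean $\log\sum_je^{m_j}$. Hence
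\[
J(\theta)=\E\,\Psi(m),\qquad\Psi(m)=\sum_ip_i(m)(Z_i-m_i)+\log\sum_je^{m_j}.
\]
The function $\Psi$ equals $\sum_ip_iZ_i$ plus the entropy of $p$, so it lies in $[0,1+\log K]\subset[0,\ell]$.

Let bars and $\Cov_p$ denote means and covariances over an index drawn from $p=p(m)$, and put $w=Z-m$. For $a,b\in\mathbb R^K$,
\[
\partial_a\Psi=\Cov_p(a,w),\qquad
\partial_b\partial_a\Psi=\sum_ip_i(a_i-\bar a)(b_i-\bar b)(w_i-\bar w)-\Cov_p(a,b).
\]
At every point of the segment from $m$ to $\theta(Y)$, the coordinates of $w$ lie in an interval of length $2+2\tau\Lambda$. On that segment, the Cauchy--Schwarz inequality gives
\begin{equation}
|\partial_b\partial_a\Psi|\le(3+2\tau\Lambda)\|a\|_\infty\|b\|_\infty .\label{eq:hess}
\end{equation}
These bounds are integrable, so we may differentiate under the expectation.

By \eqref{eq:dm} and linearity in $a$, $\langle\nabla J,v\rangle=\E\Cov_{p(m)}(v(Y),Z-m)$. By \eqref{eq:hess} and Lemma~\ref{lem:soft}, replacing $m$ by $\theta(Y)$ changes this by at most
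\[
\|v\|_\infty\,\E[\tau\Lambda(3+2\tau\Lambda)]\le(6\tau\ell+8\tau^2\ell^2)\|v\|_\infty\le8\tau\ell\|v\|_\infty .
\]
The pairs $(Y_i,Z_i)$ are independent, so conditioning on $Y$ now replaces $Z_i-\theta(Y_i)$ by $\rho(Y_i)$. Since $\Cov_p(a,b)=\sum_{i<j}p_ip_j(a_i-a_j)(b_i-b_j)$, the result is $\mathcal E(v)$.

Finally, \eqref{eq:dm} gives $|\partial_vm_i|\le\|v\|_\infty$ and $-\|v\|_\infty^2/\tau\le\partial_v^2m_i\le0$. The chain rule yields
\[
|\partial_v^2J|\le\|v\|_\infty^2\,\E\Big[3+2\tau\Lambda+\frac{1+\tau\Lambda}{2\tau}\Big]\le\Big(4+\frac3{4\tau}\Big)\|v\|_\infty^2\le\frac2\tau\|v\|_\infty^2,
\]
because $\tau<1/9$.
\end{proof}

To prove the theorem, split the arms into two groups $I_1,I_2$, each of size at least $K/3$. For $k=1,2$, let $c_k$ be a median of $\rho(Y_j)$ when $j$ is drawn uniformly from $I_k$. Consider the direction
\[
v=\operatorname{sign}(\rho-c_1)-\operatorname{sign}(-c_1),
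\]
where $\operatorname{sign}(0)=0$. It is a nondecreasing function of $\rho$ that vanishes at $\rho=0$. Since $\theta+\rho$ takes values in $[0,1]$, the direction is feasible. Also $\|v\|_\infty\le2$, so Lemma~\ref{lem:grad} gives $\mathcal E(v)\le2(\Gamma(\theta)+8\tau\ell)$.

Every term of $\mathcal E(v)$ is nonnegative. For $i\in I_2$ and $j\in I_1$,
\[
\big(v(Y_i)-v(Y_j)\big)\big(\rho(Y_i)-\rho(Y_j)\big)\ge|\rho(Y_i)-c_1|
\quad\text{whenever }(\rho(Y_i)-c_1)(\rho(Y_j)-c_1)\le0 .
\]
Given $Y_i$, the probabilities of this event sum over $j\in I_1$ to at least $|I_1|/2\ge K/6$, by independence and the choice of $c_1$. As $p_ip_j\ge(eK)^{-2}$, we obtain
\[
\frac1K\sum_{i\in I_2}\E|\rho(Y_i)-c_1|\le12e^2\big(\Gamma(\theta)+8\tau\ell\big).
\]
The same bound holds with the groups exchanged. A median minimizes mean absolute deviation, so in that second bound we may replace $c_2$ by $c_1$. Adding the two bounds,
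\begin{equation}
\frac1K\sum_{i=1}^K\E|\rho(Y_i)-c_1|\le24e^2\big(\Gamma(\theta)+8\tau\ell\big).\label{eq:res}
\end{equation}

Apply Lemma~\ref{lem:key} to arm $i$ with $u=\theta+c_1$, noting that $\E[Z_i-u(Y_i)\mid Y_i]=\rho(Y_i)-c_1$. Part (a) with $\psi=\mathbf 1_{\{u>G\}}$ gives $\nu^i(q^-)\le H\,\E|\rho(Y_i)-c_1|$. Part (b) then gives
\[
\|\theta+c_1-G\|_{\nu^i}\le4H^2\,\E|\rho(Y_i)-c_1|+6H^2\tau\ell .
\]
Average over $i$, and use \eqref{eq:res} and $96e^2<710$. \qed

\subsection{Proof of Theorem~\ref{thm:pgi}}
We first bound the second moment of $\hat g$. Given $T$ and $\xi$, the scores in \eqref{eq:reinforce} are martingale differences. Each is $1/\tau$ times a difference of two probability vectors, so its squared Euclidean norm is at most $2/\tau^2$. The return in \eqref{eq:reinforce} is at most $(T/H)(1+\|\xi\|_\infty)$ in absolute value.

Each $\xi_i$ is distributed as $-\log U_0$ minus Euler's constant. The argument of Lemma~\ref{lem:soft} therefore gives $\E(1+\|\xi\|_\infty)^2\le(2\ell+2)^2\le9\ell^2$. Since $\E T^3\le6H^3$,
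\[
\E\|\hat g\|_2^2\le\varsigma^2:=108H\ell^2/\tau^2 .
\]

We now follow the Moreau envelope argument of \cite{Davis19}. Put $b=2/\tau$ and
\[
\Phi(\theta)=\max_{\theta'\in[0,1]^{\cS}}\big\{J(\theta')-b\|\theta'-\theta\|_2^2\big\},
\]
which lies in $[0,\ell]$ on the box. Let $\hat\theta_n$ attain the maximum for $\theta_n$, and let $z_n=b\|\hat\theta_n-\theta_n\|_2$. Clipping does not increase the distance to $\hat\theta_n$, so
\[
\Phi(\theta_{n+1})\ge J(\hat\theta_n)-b\|\hat\theta_n-\theta_n-\alpha\hat g\|_2^2
=\Phi(\theta_n)+2b\alpha\langle\hat g,\hat\theta_n-\theta_n\rangle-b\alpha^2\|\hat g\|_2^2 .
\]
By Lemma~\ref{lem:grad} and $\Phi(\theta_n)\ge J(\theta_n)$,
\[
\langle\nabla J(\theta_n),\hat\theta_n-\theta_n\rangle\ge J(\hat\theta_n)-J(\theta_n)-\tfrac b2\|\hat\theta_n-\theta_n\|_2^2\ge\tfrac b2\|\hat\theta_n-\theta_n\|_2^2 .
\]
Taking expectations and summing over $n$ yields
\begin{equation}
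\frac1\nend\sum_n\E z_n^2\le\frac{\ell}{\alpha\,\nend}+b\alpha\varsigma^2=2\sqrt{\frac{216H\ell^3}{\tau^3\nend}} .\label{eq:sgd}
\end{equation}

Optimality of $\hat\theta_n$ gives $\langle\nabla J(\hat\theta_n),v\rangle\le2b\langle\hat\theta_n-\theta_n,v\rangle$ for every $v$ feasible at $\hat\theta_n$. Hence $\Gamma(\hat\theta_n)\le2\sqrt N z_n$. By Theorem~\ref{thm:land} and the Lipschitz property of $\Err$,
\[
\Err(\theta_n)\le\Err(\hat\theta_n)+z_n/b\le1441H^2\sqrt N\,z_n+5760H^2\tau\ell .
\]
The last term is less than $\epsilon/2$. Convexity of $\Err$, Jensen's inequality and \eqref{eq:sgd} give
\[
\E\Err(\bar\theta)\le\frac\epsilon2+1441H^2\sqrt{2N}\Big(\frac{216H\ell^3}{\tau^3\nend}\Big)^{1/4}.
\]
For the stated $\tau$ and $\nend$, this is at most $\epsilon$ once $C$ is large enough. The bound on the value follows from Lemma~\ref{lem:policy}. \qed

\subsection{Proof of Proposition~\ref{prop:plain}}
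By symmetry, the states of reward $1$ keep a common parameter $\theta_+$, and those of reward $0$ keep a common parameter $\theta_-$. Let $\theta_\circ$ be the parameter of arm 2, and put $u=\theta_\circ-\theta_+$ and $w=\theta_+-\theta_-$. The value is $\frac23+\frac16\phi(-u)-\frac13\phi(-u-w)$. A gradient step of size $\alpha$ in the $2d+1$ coordinates changes $u$ and $w$ by
\[
\Delta u=\alpha\Big(\frac{\phi'(u+w)}3-\frac{\phi'(u)}6-\frac{\phi'(u)}{6d}\Big),\qquad
\Delta w=\alpha\Big(\frac{\phi'(u)}{6d}+\frac{\phi'(u+w)}{3d}\Big).
\]

We show by induction that $0\le w\le12u/d$ and $e^u\le1+k$ after $k\le e^{d/48}-1$ steps. This is true for $k=0$. If it holds at step $k$, then $w\le1/4$. Since $\phi'$ decreases on $[0,\infty)$ and $|(\log\phi')'|\le1$, we have $\frac34\phi'(u)\le\phi'(u+w)\le\phi'(u)$. For $d\ge4$ it follows that
\[
\frac{\alpha\phi'(u)}{24}\le\Delta u\le\frac{e^{-u}}6,\qquad 0\le\Delta w\le\frac{\alpha\phi'(u)}{2d}\le\frac{12}d\,\Delta u .
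\]
In particular $e^u$ grows by less than $1$, which completes the induction. Thus $u\ge0$ throughout, and the value is at most $\frac23+\frac1{12}=V^*-\frac1{12}$. \qed

\subsection{Proof of Theorem~\ref{thm:fa}}
Let pull $t$ last $h_t$, and let retirement occur at time $U'e^{-\lambda/\tau}$, where $U'$ is a further independent unit exponential. By memorylessness this reproduces the logistic rule. Pull number $D$ is completed exactly when $\lambda<m':=m+\tau\log U'$. Therefore
\begin{equation}
F(\theta)=\E\int_{-1}^2(Z-\lambda)\mathbf 1_{\{\lambda<m'\}}\,d\lambda .\label{eq:Frep}
\end{equation}
By \eqref{eq:dm}, $F'(\theta;v)=\E[v(Y)(Z-m')\mathbf 1_{\{-1<m'<2\}}]$. If $m'\notin(-1,2)$, then $|Z-\theta(Y)|\le1\le|m'-\theta(Y)|$. Lemma~\ref{lem:soft} and $\E|\log U'|<2$ thus give
\begin{equation}
\big|F'(\theta;v)-\E[v(Y)(Z-\theta(Y))]\big|\le\|v\|_\infty\,\E|m'-\theta(Y)|\le3\tau\ell\|v\|_\infty .\label{eq:Fgrad}
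\end{equation}
With $\bar g=g(\theta)+3\tau\ell$, we conclude that
\begin{equation}
\E\big[(\theta'-\theta)(Y)\,(Z-\theta(Y))\big]\le\bar g\qquad\text{for all }\theta'\in\cN(\theta).\label{eq:test}
\end{equation}
We apply Lemma~\ref{lem:key} with $c=0$, and bound the first two terms of part (b) by one move of each kind.

First take $\theta'=\theta\wedge(f^*+\eta)$. Since $f^*+\eta\ge G$, the function $\psi=\theta-\theta'\ge0$ vanishes outside $\{\theta>G\}$. Lemma~\ref{lem:key}(a) and \eqref{eq:test} give $\nu(\psi q^-)\le H\bar g$. By \eqref{eq:slope}, $q^-\le H(\theta-G)^+\le H(\psi+2\eta)$. Hence
\[
\nu(q^-)^2\le\nu\big((q^-)^2\big)\le H^2\bar g+2H\eta\,\nu(q^-),
\]
and so $\nu(q^-)\le H\sqrt{\bar g}+2H\eta$.

Next let $a=(\E[Z-\theta(Y)])^+\le1$ and $\theta'=(\theta+a)\wedge1$. Put $v=\theta'-\theta=a\wedge(1-\theta)$. Whenever $v(Y)<a$, we have $Z-\theta(Y)\le v(Y)$. Thus $(a-v(Y))(Z-\theta(Y))\le a^2/4$ in all cases. Now \eqref{eq:test} gives $a^2-a^2/4\le\bar g$, so $a\le2\sqrt{\bar g}$.

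Substituting both bounds into Lemma~\ref{lem:key}(b) proves the inequality. Under the closure conditions, $\theta\in\cF$ implies $\cN(\theta)\subset\cF$, because $\theta\wedge(f+a)=\theta\wedge((f+a)\wedge1)$. A stationary point therefore has $g(\theta)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:bgi}}
By \eqref{eq:Frep}, $|F|\le5/2$. Integrating out $U'$ writes $F=\E\,\chi(m,Z)$ with
\[
\partial_m\chi(m,z)=\int_{-1}^2(z-\lambda)\,k_\tau(\lambda-m)\,d\lambda,
\]
where $k_\tau$ is the density of $\tau\log U'$. This density is unimodal with maximum $1/(e\tau)$. Hence $|\partial_m\chi|\le2$ and $|\partial_m^2\chi|\le2\int|k_\tau'|\le2/\tau$. By \eqref{eq:dm}, $|\partial_v^2F|\le4\|v\|_\infty^2/\tau$.

Condition on $\theta_n$, and let $\Delta_n$ be the supremum of $|\hat F_n'(\theta'-\theta_n)-F'(\theta_n;\theta'-\theta_n)|$ over $\theta'\in\cN(\theta_n)$. The estimator \eqref{eq:fhat} is linear in $v$ and bounded by $\Xi\|v\|_\infty$, where $\Xi=6T^2/(H\tau)$. Since $\E T^4\le24H^4$, we have $\E\,\Xi^2\le(30H/\tau)^2$.

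Discretizing $f$ and $a$ covers $\cN(\theta_n)$ to radius $2\delta$ by at most $2\mathcal C/\delta$ functions with values in $[0,1]$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
\E\Delta_n\le4\delta\,\E\,\Xi+2\sqrt{\frac{2\log(4\mathcal C/\delta)\,\E\,\Xi^2}{B}}\le205\tau .
\]

The choice of $\theta_n'$ and the bound on the second derivative imply
\[
F(\theta_{n+1})\ge F(\theta_n)+\alpha\big(g(\theta_n)-2\Delta_n-\tau\big)-2\alpha^2/\tau .
\]
Summing over $n$, with $\alpha=\tau^2$ and $\nend\ge\tau^{-3}$,
\[
\frac1\nend\sum_n\E g(\theta_n)\le\frac5{\alpha\,\nend}+413\tau\le418\tau\le182\tau\ell .
\]
Theorem~\ref{thm:fa}, convexity of the norm and Jensen's inequality now give
\[
\E\|\bar\theta-G\|_\nu\le5H^2\sqrt{185\tau\ell}+6H^2(\eta+\tau\ell)\le80H^2\sqrt{\tau\ell}+6H^2\eta,
\]
where the last step uses $\tau\ell\le1/4$. \qed

\end{document}
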